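\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pomdp}{\mathcal{P}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bad}{\mathsf{Bad}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\emp}{\langle\rangle}
\newcommand{\cplus}{\textsc{Cplus}}

\title{Finite Memory and Relative Completeness for POMDP Safety:
A Short Proof via Look-ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{POMDP Safety via Look-ahead}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a Partially Observable Markov Decision Process (POMDP), the
threshold-safety problem asks for a policy that avoids bad states forever with
probability above a given bound. Chakraborty, Majumdar, Mathew, Mukherjee and
Raskin recently stated a relative completeness result for this problem, in two
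parts: finite-state controllers always suffice, and their learning algorithm
finds one when its action oracle follows a good regular policy. We give a
short, self-contained proof of both parts. It rests on one inequality, obtained
by following a policy for a while and then looking a fixed number of steps
ahead. It needs no belief MDP, no theorem on games and no ergodic theory. It
also avoids a false lemma in the original argument, and it gives explicit
bounds on the memory and on the discount factor.
\end{abstract}

\section{Introduction}

Partially Observable Markov Decision Processes (POMDPs) describe an agent that
controls a stochastic system without seeing its state. A basic requirement is
that the system stay safe with probability greater than a threshold $\alpha$.
A policy may use its entire history to achieve this, whereas a controller that
is to be model-checked and deployed should have finitely many states.

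Since the existence of such a policy is undecidable~\cite{MHC}, Chakraborty
et al.~\cite{CMMMR} aim for \emph{relative completeness}. Their result consists
of two theorems, whose numbers we keep. Theorem~\ref{thm:fsc} says that if some
policy exceeds the threshold, then so does a finite-state controller (FSC).
Theorem~\ref{thm:complete} says that their algorithm \cplus{} finds such a
controller when the planner that it queries follows a regular policy of
sufficiently high discounted value.

The proof of Theorem~\ref{thm:fsc} in~\cite{CMMMR} waits until the agent's
belief allows it to be safe with probability one. That moment may never come
(Example~\ref{ex:leak}). Our controller stops following the given policy at a
fixed time $n$. It then \emph{bets} that the current state is one from which
this policy would surely survive $K$ more steps, where $K$ depends only on the
POMDP. If the bet is right, finite memory keeps the system safe forever. If it
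is wrong, the given policy would have failed within $K$ steps with probability
at least a fixed positive constant. But the probability of failing for the
first time in the window $[n,n+K)$ tends to zero, so the bet is rarely wrong.

The same inequality supplies the discount factor that
Theorem~\ref{thm:complete} requires for an optimal planner. What remains of
that theorem is a count of the rows of a table. No external result is used
beyond elementary probability.

\subsubsection*{Related Works.}
The closest result is that of Chatterjee, Saona and Ziliotto~\cite{CSZ}:
finite-memory policies are approximately optimal for long-run average rewards.
It implies Theorem~\ref{thm:fsc}, by making the bad states absorbing and giving
reward $1$ to the others. This is the only correct earlier proof of that
theorem that we know. It also follows a policy and then switches to a
controller that tracks sets of states. However, it relies on an ergodic
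property of beliefs due to Venel and Ziliotto~\cite{VZ}, followed by a block
construction on partitions of belief supports. For safety, we replace these
by the stabilization of a finite decreasing chain and the fact that the terms
of a convergent series tend to zero.

Chatterjee, Doyen and Henzinger~\cite{CDH} treat the case $\alpha=0$, where it
is enough to bet on a single state. As we recall it, a bet on a set of states
also underlies the treatment of strict thresholds for probabilistic
monitors~\cite{CSV}, which correspond to blind agents. Our Lemma~\ref{lem:sure}
is the classical subset fixed point for safety under imperfect
information~\cite{CDHR}. Estimates of the form ``what cannot be avoided happens
soon with probability bounded below'' are also standard; see~\cite{Belly,CDH}.
Our contribution is to read the bet off the next $K$ steps of the given policy,
and to charge a lost bet to that policy's own failures.

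For the learning part we claim no new technique. Counting rows is due to
Angluin~\cite{Angluin}, the extraction of a separating suffix to Rivest and
Schapire~\cite{RS}, and the remark that a counterexample must disagree with a
safe oracle to~\cite{CMMMR}. We prove what we need of each.

Two modelling conventions are discussed in the Appendix.

\section{Preliminaries}

\begin{definition}[POMDP]
A \emph{POMDP} $\pomdp=(S,A,P,s_0,Z,O)$ has finite sets $S$, $A$ and $Z$ of
states, actions and observations, transition probabilities $P(s,a,s')$, an
initial state $s_0$, and an observation map $O:S\to Z$.
\end{definition}

We assume that every action is enabled in every state;
Appendix~\ref{app:partial} removes this assumption. Let $p$ be the least
positive transition probability. For $X\subseteq S$, put
\[
\Post(X,z,a)=\{s' \mid P(s,a,s')>0 \text{ for some } s\in X
\text{ with } O(s)=z\}.
\]

As in~\cite{CMMMR}, policies are deterministic. Past actions can therefore be
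recovered from past observations, and we omit them from histories.

\begin{definition}[Policy]
A \emph{policy} is a map $\sigma:Z^+\to A$. After the states $s_0\dots s_i$, it
plays $\sigma(O(s_0)\dots O(s_i))$. Its \emph{residual} after $u\in Z^*$ is the
policy $\sigma_u$ given by $\sigma_u(v)=\sigma(uv)$.
\end{definition}

\begin{definition}[Finite-State Controller]
An \emph{FSC} has a finite set $N$ of nodes, an initial node, and maps
$\gamma:N\times Z\to A$ and $\delta:N\times Z\to N$. On observing $z$ in node
$q$, it plays $\gamma(q,z)$ and moves to $\delta(q,z)$. A policy given by an
FSC is called \emph{finite-memory}, or \emph{regular}.
\end{definition}

We write $\Pr^\sigma_s$ for the law of the path under $\sigma$ from $s$, and
drop the subscript when $s=s_0$. Given $s_0\dots s_n$, the path from time $n$
on has law $\Pr^{\sigma_u}_{s_n}$, where $u=O(s_0)\dots O(s_{n-1})$. The states
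that are possible after $u$ under $\sigma$ form a set $Y_u$. With $\emp$
denoting the empty word, these sets satisfy
\begin{equation}\label{eq:support}
Y_{\emp}=\{s_0\},\qquad Y_{uz}=\Post(Y_u,z,\sigma(uz)).
\end{equation}

Fix $\bad\subseteq Z$, and call a state \emph{bad} if its observation is in
$\bad$. Let $\tau$ be the first time at which the state is bad, with
$\tau=\infty$ if there is none. The safety probability of $\sigma$ is
\[
V(\sigma)=\Pr^\sigma(\Box\neg\bad)=\Pr^\sigma(\tau=\infty).
\]

\begin{example}\label{ex:leak}
The following is a variant of \cite[Example~1]{CDH}. There is one action. From
$s_0$ the system moves to each of $s_0$, $g$ and $b$ with probability $1/3$.
The states $g$ and $b$ are absorbing, only $b$ is bad, and $O(s_0)=O(g)$. The
safety probability is $1/2$. Along a safe path the belief always gives $s_0$
positive weight, so it never enters the set $W$ of beliefs from which safety
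can be ensured almost surely. Thus $\Box\neg\bad\wedge\Box\neg W$ has
probability $1/2$, whereas \cite[Lemma~2]{CMMMR} asserts that it has
probability~$0$.
\end{example}

\section{The Threshold-safety Problem}\label{sec:safety}

We begin with the existence of finite-state solutions.

\begin{theorem}\label{thm:fsc}
Let $\pomdp$ be a POMDP, $\bad\subseteq Z$ and $\alpha\in[0,1)$. If
$V(\sigma)>\alpha$ for some policy $\sigma$, then
$V(\sigma_{\mathsf{fm}})>\alpha$ for some finite-memory policy
$\sigma_{\mathsf{fm}}$.
\end{theorem}

Call a policy $\pi$ \emph{$k$-safe on} $X\subseteq S$ if $\Pr^\pi_s(\tau<k)=0$
for all $s\in X$. Let $\W_k$ be the family of sets on which some policy is
$k$-safe. The families $\W_1\supseteq\W_2\supseteq\cdots$ contain $\emptyset$
and have at most $2^{|S|}$ members. Hence we can fix $K$ with
\[
1\le K\le 2^{|S|}\qquad\text{and}\qquad \W_K=\W_{K+1}.
\]

\begin{lemma}\label{lem:sure}
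There is an FSC with node set $\W_K$ that, started in any node $X$ and any
state of $X$, never visits a bad state.
\end{lemma}

\begin{proof}
For each $X\in\W_K=\W_{K+1}$, choose a policy $\pi$ that is $(K+1)$-safe on
$X$, and put
\[
\gamma(X,z)=\pi(z),\qquad \delta(X,z)=\Post(X,z,\pi(z)).
\]
The residual $\pi_z$ is $K$-safe on $\delta(X,z)$, so this set is again a node.
By the definition of $\Post$, the current state always belongs to the current
node. No node contains a bad state, because $K\ge1$. \qed
\end{proof}

\begin{lemma}\label{lem:bet}
For every policy $\sigma$ and every $n\ge0$, there is a finite-memory policy
$\sigma^n$ that agrees with $\sigma$ at times $0,\dots,n-1$ and satisfies
\[
\Pr^{\sigma^n}(n\le\tau<\infty)\;\le\;p^{-K}\,\Pr^{\sigma}(n\le\tau<n+K).
\]
\end{lemma}

\begin{proof}
For $u\in Z^n$, let
\[
X_u=\{s\mid \Pr^{\sigma_u}_s(\tau<K)=0\}.
\]
The policy $\sigma_u$ witnesses that $X_u\in\W_K$. Let $\sigma^n$ follow
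$\sigma$ while it records the word $u=O(s_0)\dots O(s_{n-1})$, and from time
$n$ on run the FSC of Lemma~\ref{lem:sure} from the node $X_u$. This takes
finite memory.

Let $L$ be the event that $\tau\ge n$ and $s_n\notin X_u$, that is, the bet is
lost. It depends only on $s_0\dots s_n$, so it has the same probability under
both policies. Under $\sigma^n$, every path with $n\le\tau<\infty$ lies in $L$,
by Lemma~\ref{lem:sure}. Under $\sigma$, every prefix $s_0\dots s_n$ in $L$ has
a continuation that reaches a bad state in fewer than $K$ transitions, by the
definition of $X_u$. This continuation has conditional probability at least
$p^K$. Therefore
\[
\Pr^{\sigma^n}(n\le\tau<\infty)\le\Pr^{\sigma^n}(L)=\Pr^\sigma(L)
\le p^{-K}\,\Pr^\sigma(n\le\tau<n+K),
\]
as claimed. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fsc}]
The event $\tau<n$ has the same probability under $\sigma$ and $\sigma^n$. By
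Lemma~\ref{lem:bet},
\begin{equation}\label{eq:loss}
V(\sigma^n)\;\ge\;V(\sigma)-p^{-K}\,\Pr^\sigma(n\le\tau<n+K).
\end{equation}
The last probability tends to $0$, since $\sum_t\Pr^\sigma(\tau=t)\le1$. So
$V(\sigma^n)>\alpha$ for large~$n$.~\qed
\end{proof}

\begin{remark}
The proof also bounds the memory. Given $\varepsilon>0$, let
$j=\lceil p^{-K}/\varepsilon\rceil$. One of the $j$ disjoint windows $[n,n+K)$
with $n=0,K,\dots,(j-1)K$ contains $\tau$ with probability at most $1/j$.
By~\eqref{eq:loss}, $V(\sigma^n)\ge V(\sigma)-\varepsilon$ for some
$n<Kp^{-K}/\varepsilon$. The controller has at most
$\sum_{i<n}|Z|^i+2^{|S|}$ nodes.
\end{remark}

\paragraph{\textbf{Discounted Rewards.}}
The planner in~\cite{CMMMR} works on a reward POMDP $\pomdp^r$, whose policies
are identified with those of $\pomdp$. It pays $-1$ at the first visit to a bad
state and $0$ at all other times. For a discount factor $\lambda\in(0,1)$, and
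with $\lambda^\infty=0$, put
\[
V_\lambda(\sigma)=1+\Ex^\sigma_{\pomdp^r}(\mathsf{Rew}^\lambda)
=1-\Ex^\sigma[\lambda^\tau].
\]
Given $\varepsilon>0$, Theorem~2 of~\cite{CMMMR} takes $\lambda$ from
Proposition~1 of that paper. This means that $\lambda$ is chosen so that the
oracle's policy $\sigma$ satisfies
\begin{equation}\label{eq:lambda}
V_\lambda(\sigma)>\alpha+\varepsilon\quad\Longrightarrow\quad V(\sigma)>\alpha.
\end{equation}
Such a choice is possible for each fixed policy. For a planner that optimizes
the discounted reward, Lemma~\ref{lem:bet} shows that it can be made before the
policy is known.

\begin{proposition}\label{prop:lambda}
Let $\varepsilon>0$. We have $V_\lambda(\sigma)-V(\sigma)\le\varepsilon$, and
hence \eqref{eq:lambda}, in each of the following cases:
\begin{enumerate}
\item $\sigma$ is any fixed policy and $\lambda$ is close enough to $1$;
\item $1-\lambda\le\varepsilon p^K/K$ and $\sigma$ maximizes $V_\lambda$.
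\end{enumerate}
\end{proposition}

\begin{proof}
The difference equals $\Ex^\sigma[1-\lambda^\tau;\,\tau<\infty]$, where the
semicolon restricts the expectation to an event. The first case follows by
bounded convergence.

In the second case $\Ex^\sigma[\lambda^\tau]\le\Ex^{\sigma^n}[\lambda^\tau]$
for every $n$, and the event $\tau<n$ contributes equally to both sides. Cancel
this contribution, divide by $\lambda^n$ and apply Lemma~\ref{lem:bet}:
\[
\Ex^\sigma[\lambda^{\tau-n};\,n\le\tau<\infty]
\le\Pr^{\sigma^n}(n\le\tau<\infty)
\le p^{-K}\,\Pr^\sigma(n\le\tau<n+K).
\]
Now sum over $n\ge1$. On the left,
$\sum_{n=1}^{\tau}\lambda^{\tau-n}=(1-\lambda^\tau)/(1-\lambda)$. On the right,
each value of $\tau$ is counted at most $K$ times. Hence
$V_\lambda(\sigma)-V(\sigma)\le(1-\lambda)Kp^{-K}\le\varepsilon$. \qed
\end{proof}

\begin{remark}
In general no single $\lambda$ gives \eqref{eq:lambda} for all policies, so
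\cite[Proposition~1]{CMMMR} cannot be read in that way. Suppose that the agent
can either wait safely or move to a bad state. The regular policy that waits
$j$ times and then moves has $V=0$, while $V_\lambda=1-\lambda^{j+1}$ tends to
$1$ as $j$ grows.
\end{remark}

\section{The Framework \cplus}\label{sec:cplus}

We recall the algorithm of~\cite{CMMMR}, for an action oracle that follows a
policy $\sigma$. It maintains a table with row labels $U\subseteq Z^*$ and
column labels $E\subseteq Z^+$. Initially $U=\{\emp\}$ and $E=Z$.

\paragraph{Action Queries.}
The answer $f(uz)$ to the query $uz$ is $\sigma(uz)$ if this word can occur
under $\sigma$, that is, if some state of $Y_u$ has observation $z$. Otherwise
it is the ``don't care'' symbol $\mathtt{x}$. The entry $\mathsf{T}(u,e)$ lists
the answers $f(ue')$ for the nonempty prefixes $e'$ of $e$. We say that $e$
\emph{separates} $u$ from $v$ if $\mathsf{T}(u,e)\ne\mathsf{T}(v,e)$. Two words
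\emph{have the same row} if no $e\in E$ separates them.

\paragraph{Hypothesis Construction.}
While some word of $UZ$ has a row that no word of $U$ has, it is added to $U$.
The rows of $U$ thus remain pairwise distinct. The hypothesis $\hyp$ has node
set $U$ and initial node $\emp$. Its output is $\gamma(u,z)=f(uz)$, and
$\delta(u,z)$ is the word of $U$ with the same row as $uz$. We write $\hyp(w)$
for its last output on a word $w$. Any convention may be used for executing
$\mathtt{x}$ in the Markov chain $\pomdp\times\hyp$.

\paragraph{Model-checking Queries.}
If $\Pr_{\pomdp\times\hyp}(\Box\neg\bad)>\alpha$, then \cplus{} returns $\hyp$.
Otherwise the model checker supplies a \emph{counterexample}: a set
$\mathcal{R}$ of finite paths of $\pomdp\times\hyp$, each visiting a bad state,
whose cylinders together have probability at least $1-\alpha$.
Appendix~\ref{app:tie} discusses the finiteness of $\mathcal{R}$.

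\paragraph{Counterexample Processing.}
A path \emph{disagrees} with the oracle if $\hyp(w)\ne f(w)$ for some nonempty
prefix $w$ of its observation word. If no path of $\mathcal{R}$ disagrees,
\cplus{} fails. Otherwise it takes such a path and performs the
Rivest--Schapire step: it adds to $E$ a suffix of the observation word that
separates $uz$ from $\delta(u,z)$, for some $u\in U$ and $z\in Z$. It then
builds the next hypothesis.

\begin{lemma}\label{lem:progress}
If $V(\sigma)>\alpha$, then every counterexample contains a disagreeing path,
and every disagreeing path has a suffix as required.
\end{lemma}

\begin{proof}
Suppose that no path of $\mathcal{R}$ disagrees. By induction along such a
path, each prefix can occur under $\sigma$, and so $\hyp$ plays the action of
$\sigma$ after it. The path therefore has the same probability under $\hyp$ and
$\sigma$. Summing over the prefix-minimal paths of $\mathcal{R}$ gives
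$\Pr^\sigma(\tau<\infty)\ge1-\alpha$, a contradiction.

Next, let $z_1\dots z_\ell$ be an observation word with $\hyp(w)\ne f(w)$ for
$w=z_1\dots z_k$. Let $u_i$ be the node of $\hyp$ after $z_1\dots z_i$, and put
\[
c_i=f(u_i\,z_{i+1}\dots z_k)\qquad(0\le i<k).
\]
Then $c_0=f(w)$ and $c_{k-1}=\hyp(w)$, so $c_{i-1}\ne c_i$ for some $0<i<k$.
Thus $z_{i+1}\dots z_\ell$ separates $u_{i-1}z_i$ from
$u_i=\delta(u_{i-1},z_i)$. \qed
\end{proof}

\begin{theorem}\label{thm:complete}
Let $\pomdp$ be a POMDP, $\bad\subseteq Z$ and $\alpha\in[0,1)$.
\begin{itemize}
\item \emph{(Correctness)} Every FSC $\hyp$ returned by {\upshape\cplus}
satisfies $\Pr_{\pomdp\times\hyp}(\Box\neg\bad)>\alpha$.
\item \emph{(Relative completeness)} Let the action oracle follow a regular
policy $\sigma$, given by an FSC with $m$ nodes. Let $\varepsilon>0$, and let
$\lambda$ be any discount factor satisfying \eqref{eq:lambda}, for instance one
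from Proposition~\ref{prop:lambda}. If $V_\lambda(\sigma)>\alpha+\varepsilon$,
or more generally if $V(\sigma)>\alpha$, then {\upshape\cplus} terminates and
returns an FSC, after at most $m\,2^{|S|}$ model-checking queries.
\end{itemize}
\end{theorem}

\begin{proof}
Correctness is the condition tested before returning. For completeness,
\eqref{eq:lambda} lets us assume $V(\sigma)>\alpha$.

By Lemma~\ref{lem:progress}, \cplus{} never fails, and each rejected hypothesis
yields a column that separates some $uz$ from $\delta(u,z)$. The latter was the
only word of $U$ with the same row as $uz$. Now there is none, so $U$ grows
before the next model-checking query.

On the other hand, by \eqref{eq:support}, all answers $f(ue)$ with $e\in Z^+$
are determined by $e$, the set $Y_u$, and the node that the FSC of $\sigma$
reaches on $u$. So there are at most $m\,2^{|S|}$ distinct rows, whatever $E$
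is, and $|U|\le m\,2^{|S|}$ throughout. Hence each hypothesis construction
stops, and one of the first $m\,2^{|S|}$ hypotheses is accepted. \qed
\end{proof}

\section{Conclusion and Future Work}

Lemma~\ref{lem:bet} bounds the entire future risk of a finite-state controller
by a constant times the risk that a given policy takes in the next $K$ steps.
Letting the switching time grow shows that finite memory suffices. Summing over
the switching time gives the discount factor for an optimal planner, and
counting rows then proves relative completeness. The constant $p^{-K}$ given by
our argument can be doubly exponential in $|S|$. We have not tried to optimize
it, and it would be useful to identify classes of POMDPs in which a much
smaller constant works.

\appendix

\section{Missing Details from Section~\ref{sec:safety}}\label{app:partial}

In~\cite{CMMMR} an action may be disabled in some states. Call a policy
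\emph{admissible on} $Y\subseteq S$ if it never selects a disabled action when
started in a state of $Y$. The policies in the theorems must then be admissible
on $\{s_0\}$, and $\sigma^n$ must remain so even when its bet is lost.

To ensure this, let $\W_k$ consist of the pairs $(X,Y)$ with
$X\subseteq Y\subseteq S$ for which a single policy is admissible on $Y$ and
$k$-safe on $X$. As before, $\W_K=\W_{K+1}$ for some $K\le3^{|S|}$. In
Lemma~\ref{lem:sure}, update both components by $\Post$; the residual $\pi_z$
again witnesses that the new pair is a node. A path that starts in $Y$ stays in
the second component, so only enabled actions are played. A path that starts in
$X$ also stays in the first component, so it is safe.

In Lemma~\ref{lem:bet}, the residual $\sigma_u$ is admissible on $Y_u$. Put
$X_u=\{s\in Y_u\mid\Pr^{\sigma_u}_s(\tau<K)=0\}$ and switch to the node
$(X_u,Y_u)$. Since $s_n\in Y_u$ always holds, $\sigma^n$ is admissible. The
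rest of Section~\ref{sec:safety} is unchanged, with $3^{|S|}$ in place of
$2^{|S|}$. In Section~\ref{sec:cplus}, a disabled action proposed by $\hyp$ may
be executed by any convention, like $\mathtt{x}$: Lemma~\ref{lem:progress} uses
the probabilities of only those paths on which $\hyp$ plays as $\sigma$ does.

\section{Missing Details from Section~\ref{sec:cplus}}\label{app:tie}

The model checker in~\cite{CMMMR} is assumed to return a finite counterexample,
and Theorem~\ref{thm:complete} holds whichever one it returns. If the safety
probability of $\hyp$ is strictly below $\alpha$, a finite counterexample
exists, because $\Pr_{\pomdp\times\hyp}(\tau<n)>1-\alpha$ for large $n$. If it
equals $\alpha$, there may be none, as Example~\ref{ex:leak} shows for
$\alpha=1/2$; see also~\cite{HK}.

In that case, let the model checker list, in order of length, all paths that
end at their first bad state, and let \cplus{} stop reading at the first one
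that disagrees. These paths have total probability $1-\alpha$. The proof of
Lemma~\ref{lem:progress} does not use the finiteness of $\mathcal{R}$, so the
search stops and Theorem~\ref{thm:complete} holds as stated.

\end{document}
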